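\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb F}
\newtheorem{lemma}{Lemma}
\title{The number of linear systems admissible for Dodgson's algorithm
over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dodgson's condensation divides by every connected minor in the interior of
the coefficient matrix, and it stops when one of them vanishes. We count the
systems of $n$ equations in $n$ unknowns on which it does not stop, over a
fixed field with $q$ elements and for growing $n$. For the elimination
algorithms that divide only by corner minors, the corresponding number is
$q^{n^2+O(n)}$.

We show that for Dodgson's algorithm the number is at most
$q^{(1/2+o(1))n^2}$, and that it depends on the arithmetic of $q$. If $q$ is
prime, it is at most $\exp(O(n^2\log\log n/\log n))$. If $q=p^e$ with $p$ an
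odd prime and $e\ge6$, it is at least $q^{(c_e-o(1))n^2}$, where $c_e>0$ and
$c_e\to1/4$ as $e\to\infty$. Over every fixed finite field, almost all systems
need $\Omega(n^2/\log n)$ elementary operations to be made admissible.
\end{abstract}

\section{Introduction}

An algorithm that solves linear systems by exact divisions is characterized
both by its number of operations and by the set of inputs on which its
divisors are nonzero. Malaschonok [1] compares the number of operations in
four such algorithms, over finite fields among other rings. Three of them,
including Bareiss's algorithm [3], divide only by corner minors. The fourth,
Dodgson's algorithm [2], has about $n^3/3$ divisors, and it is remarked in [1]
that this restricts its set of inputs. We ask how large that set is over a
given finite field.

Let
\begin{equation}\label{sys}
Ax=a,\qquad A\in\F_q^{\,n\times n},\quad a\in\F_q^{\,n},
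\end{equation}
be a system with extended matrix $A^*=(A\mid a)$. We call it
\emph{admissible} if the condensation of $A^*$ involves no division by zero,
and denote the number of admissible systems by $D_q(n)$.

A minor is \emph{connected} if it is formed by consecutive rows and
consecutive columns. The minor of order $0$ equals $1$ and counts as
connected. Following [4], a matrix is \emph{contiguous superregular} (CSR) if
all its connected minors are nonzero. Let $N_q(n)$ be the number of CSR
matrices of order $n$ over $\F_q$. In Section 2 we check that the limit
\[
h(q)=\lim_{n\to\infty}\frac{\log_q\max(1,N_q(n))}{n^2}
\]
exists, and that $D_q(n)$ gives the same limit. We obtain the following
evaluations.

\medskip\noindent
\textbf{1. Prime fields.} \emph{There is an absolute constant $C$ such that,
for every prime $p$ and every $n\ge3$,}
\begin{equation}\label{prime}
N_p(n)\le\exp\Bigl(C\,p\,n^2\,\frac{\log\log n}{\log n}\Bigr).
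\end{equation}
\emph{In particular, $h(p)=0$.}

\medskip\noindent
\textbf{2. Arbitrary finite fields.} \emph{For every prime power $q$,}
\begin{equation}\label{half}
h(q)\le\tfrac12 .
\end{equation}

\noindent
\textbf{3. Extension fields.} \emph{Let $q=p^e$, where $p$ is an odd prime and
$e\ge6$. Put $c_e=(e-4)/(4e)$ for even $e$ and $c_e=(e-6)/(4e)$ for odd $e$.
Then, for all $n$,}
\begin{equation}\label{ext}
N_q(n)\ge q^{\,4c_e\lfloor n/2\rfloor^2}.
\end{equation}
\emph{In particular, $h(q)\ge c_e>0$.}

\medskip\noindent
\textbf{4. Preliminary transformations.} \emph{Fix $q$ and $\varepsilon>0$.
The fraction of systems \eqref{sys} that can be made admissible by at most
$(1-h(q)-\varepsilon)\,n^2/(2\log_q n)$ elementary operations on the rows and
columns of $A^*$ tends to zero as $n\to\infty$.}

\medskip
Thus the answer is not governed by the size of the field. Over $\F_{729}$
there are at least $9^{\lfloor n/2\rfloor^2}$ CSR matrices of order $n$, while
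over any fixed prime field, however large, there are at most $\exp(o(n^2))$.

Earlier counts concern small matrices or large fields. Appuswamy, Bazzani,
Congero, Connelly, Ekaireb and Zeger [4] show that a random matrix of order $n$
is CSR with probability tending to $\exp(-\lambda)$ when $n\to\infty$ and
$n^3/(3q)\to\lambda$. Exact counts for small orders are given in [4] and by
Sanna [5]. Filling in the entries one at a time gives $N_q(n)\le(q-1)^{n^2}$,
and also $N_q(n)\ge(q-n)^{n^2}$ if $q>n$. For fixed $q$ and large $n$, this
lower bound is unavailable, and the upper bound has an exponent that tends to
$1$ with $q$.

The connected minors of a Hankel matrix form a \emph{number wall}. Infinite
walls whose blocks of zeros have bounded size were constructed over $\F_3$ by
Lunnon [6] and by Adiceam, Nesharim and Lunnon [7], and in every odd
characteristic by Lai and Sprang [8]. Hankel matrices have only $2n-1$ free
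entries, so they do not by themselves give a positive exponent. We use the
doubling method of [8] in the Appendix to obtain one initial matrix, from which
Section 5 produces many.

The idea behind \eqref{prime} comes from the entropy rigidity theorem of
Rudolph [9] and its analogue for linear cellular automata, due to Host, Maass
and Mart\'\i nez [10]. Those theorems concern invariant measures for fixed
maps. We give a finite counting argument that allows arbitrary variable
coefficients. The proof of \eqref{half} uses the character estimate for inner
products known as Lindsey's lemma, in the manner of Chor and Goldreich [11].

\section{Dodgson's Algorithm and Its Divisors}

As in [1], let $\hat a^k_{ij}$ be the connected minor of order $k$ whose last
row is $i$ and whose last column is $j$. Condensation computes these minors,
order by order, from the Desnanot--Jacobi identity
\begin{equation}\label{dj}
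\hat a^{k+1}_{ij}\,\hat a^{k-1}_{i-1,j-1}
=\hat a^{k}_{i-1,j-1}\,\hat a^{k}_{ij}-\hat a^{k}_{i-1,j}\,\hat a^{k}_{i,j-1},
\qquad k\ge1 .
\end{equation}
The divisors are the connected minors of the interior of $A^*$, that is, of the
submatrix in rows $2,\dots,n-1$ and columns $2,\dots,n$. The system is
admissible exactly when this submatrix is CSR. Hence, for $n\ge3$,
\begin{equation}\label{DN}
N_q(n-1)\le D_q(n)\le q^{5n}N_q(n-2).
\end{equation}
For the first inequality, place a CSR matrix in rows and columns $2,\dots,n$.
For the second, note that only $5n-4$ entries of $A^*$ lie outside rows and
columns $2,\dots,n-1$.

Every connected block of a CSR matrix is CSR. Cutting a matrix into blocks of
order $s\le n$ therefore gives
\[
N_q(n)\le N_q(s)^{\lfloor n/s\rfloor^2}q^{2sn}.
\]
It follows that the limit $h(q)$ exists and that
\begin{equation}\label{inf}
h(q)=\inf_{s\ge1}\ s^{-2}\log_q\max(1,N_q(s)).
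\end{equation}
By \eqref{DN}, $D_q(n)$ gives the same limit.

For comparison, consider the corner minors $\delta^k=\hat a^k_{kk}$. The minor
$\delta^k$ is an affine function of $a_{kk}$ with slope $\delta^{k-1}$. So
$\delta^1,\dots,\delta^{n-1}$ are all nonzero for exactly the fraction
$(1-1/q)^{n-1}$ of all systems. Even without pivoting, the other three
algorithms of [1] accept $q^{n^2+O(n)}$ systems.

\section{Evaluation in a Prime Field}

When the preceding rows are fixed, \eqref{dj} is a linear recurrence for the
minors that end in the next row. We bound the number of solutions of such a
recurrence that contain no zero.

\begin{lemma}\label{lin}
Let $p$ be prime, let $L\ge16$ be an integer, and let $T=2^L$ and $n>2T$. Let
$\alpha_{kj},\beta_{kj}$, for $0\le k<2T$ and $1\le j<n-k$, be nonzero elements
of $\F_p$. For $x\in\F_p^n$ put
\[
\psi_{0j}=x_j,\qquad
\psi_{k+1,j}=\alpha_{kj}\psi_{kj}+\beta_{kj}\psi_{k,j+1}.
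\]
The number of $x$ for which all $\psi_{kj}$ with $k<2T$ are nonzero is at most
\[
LT^2\,p^{6T}\,L^{16pn/L}.
\]
\end{lemma}

\begin{proof}
Call $(\psi_{kj})_{1\le j\le n-k}$ \emph{line $k$}. We give each $x$ in
question a short description.

\smallskip\noindent
\emph{Recovery of a segment.}
Define nonzero $\kappa_{kj}$ by $\kappa_{k1}=1$ and
$\alpha_{kj}\kappa_{kj}+\beta_{kj}\kappa_{k,j+1}=0$. Put
$y_{kj}=\psi_{kj}/\kappa_{kj}$. Then
\[
\psi_{k+1,j}=\beta_{kj}\kappa_{k,j+1}\,(y_{k,j+1}-y_{kj}).
\]
So the $w-1$ entries $\psi_{k+1,j},\dots,\psi_{k+1,j+w-2}$ determine the $w$
entries $y_{kj},\dots,y_{k,j+w-1}$ up to a common additive constant. Let
\[
S_k(j,w)=\{y_{kj},\dots,y_{k,j+w-1}\}
\]
be their set of values. The sum of the elements of this set, each taken once,
will be called its \emph{signature}.

The set does not contain $0$, so its size lies between $1$ and $p-1$ and is
invertible in $\F_p$. Adding a constant $c$ to the entries changes the
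signature by $c\,|S_k(j,w)|$. Consequently \emph{the signature and the $w-1$
entries of line $k+1$ determine the $w$ entries of line $k$.} This is the only
place where we use that the field is prime.

\smallskip\noindent
\emph{Choice of a scale.}
Put $n'=n-2T$. From now on, in the definition of $S_k(j,w)$, we read the second
index of $y$ modulo $n'$, with representatives $1,\dots,n'$. This does not
affect segments contained in $[1,n']$, and only such segments will be
recovered. The function
\[
G(w)=\sum_{k=0}^{2T-1}\sum_{j=1}^{n'}|S_k(j,w)|
\]
is nondecreasing and lies between $0$ and $2Tn'p$.

For $w\le m$, both $S_k(j,w)$ and $S_k(j+m,w)$ are contained in $S_k(j,2m)$.
If they differ, one of the inclusions is strict. Therefore
\begin{equation}\label{chg}
\#\{(k,j):S_k(j,w)\ne S_k(j+m,w)\}\le 2\bigl(G(2m)-G(w)\bigr).
\end{equation}

Consider triples $(t,k_0,j_0)$ with $1\le t\le L$, $0\le k_0<T$ and
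$1\le j_0\le m$, where $m=2^t$. Such a triple defines \emph{blocks}
$[j_b,j_b+m-1]$, where $j_b=j_0+bm$ and $b\ge0$; we keep those contained in
$[1,n']$. For each block and each $w=1,\dots,m$, let $\sigma(b,w)$ be the
signature of $S_{k_0+m-w}(j_b,w)$. A \emph{change} is a pair $(b,w)$ such that
blocks $b$ and $b+1$ are both kept and $\sigma(b,w)\ne\sigma(b+1,w)$.

For fixed $t$ and $w$, the map $(k_0,j_0,b)\mapsto(k_0+m-w,j_b)$ is injective,
and $k_0+m-w<2T$. By \eqref{chg}, the number of changes, averaged over $k_0$
and $j_0$, is at most
\[
\frac{2}{Tm}\sum_{w=1}^{m}\bigl(G(2m)-G(w)\bigr)
\le\frac2T\sum_{u=0}^{t}2^{u+1-t}g_u,
\qquad g_u=G(2^{u+1})-G(2^u).
\]
Indeed, $G(2m)-G(w)$ is at most the sum of the $g_u$ with $u\le t$ and
$2^{u+1}>w$, and each $g_u$ occurs for fewer than $2^{u+1}$ values of $w$.
The sum of the right side over $t=1,\dots,L$ is at most
$(8/T)\sum_{u=0}^L g_u\le16pn'$. So every $x$ in question has a triple with at
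most
\[
E=16pn'/L
\]
changes.

\smallskip\noindent
\emph{The description.}
For such a triple we record:
\begin{itemize}
\item[(a)] the triple;
\item[(b)] the changes, and the new signature at each change;
\item[(c)] the $m\le T$ signatures of the first block, if there is a block;
\item[(d)] the entries of line $k_0$ outside the blocks, of which there are at
most $2m+2T\le4T$;
\item[(e)] the entries $\psi_{k1}$ for $k<k_0$, of which there are fewer than
$T$.
\end{itemize}
Items (a)--(c) give all the $\sigma(b,w)$. In each block, recovery for
$w=1,2,\dots,m$ in turn gives line $k_0$ on that block. With (d) we know all of
line $k_0$. Since $\beta_{kj}\ne0$, item (e) then gives lines $k_0-1,\dots,0$.
So the description determines $x$.

There are at most $LT^2$ triples and at most $p^{6T}$ possibilities for
(c)--(e). There are at most $n'$ pairs $(b,w)$. With $z=16/L\le1$, the number
of possibilities for (b) is thus at most
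\[
\sum_{0\le i\le E}\binom{n'}{i}p^i\le z^{-E}(1+pz)^{n'}
\le (L/16)^E\exp(E)\le L^E. \qedhere
\]
\end{proof}

We now prove \eqref{prime}. Let $n\ge2^{32}$ and
$L=\lfloor\frac12\log_2n\rfloor$, so that $L\ge16$ and $T\le\sqrt n$. Choose a
CSR matrix row by row. Suppose that $i>2T$ and that rows $1,\dots,i-1$ have
been chosen and form a CSR matrix. Put $\psi_{kj}=\hat a^{k+1}_{i,j+k}$. Then
line $0$ is row $i$, and \eqref{dj} is the recurrence of Lemma \ref{lin} with
\[
\alpha_{kj}=-\frac{\hat a^{k+1}_{i-1,j+k+1}}{\hat a^{k}_{i-1,j+k}},\qquad
\beta_{kj}=\frac{\hat a^{k+1}_{i-1,j+k}}{\hat a^{k}_{i-1,j+k}}.
\]
These coefficients are nonzero and depend only on the earlier rows. Allowing
the first $2T$ rows to be arbitrary, we get
\[
N_p(n)\le p^{2Tn}\bigl(LT^2p^{6T}L^{16pn/L}\bigr)^n
\le (n\log_2 n)^n\,p^{8n^{3/2}}L^{16pn^2/L}.
\]
This gives \eqref{prime}. For $3\le n<2^{32}$, the bound follows from
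$N_p(n)\le p^{n^2}$ after enlarging $C$.

\section{Evaluation in an Arbitrary Finite Field}

In this section the entropy $H$ and the mutual information $I$ are taken to
base $q$. We shall see that the last row and the last column of a CSR matrix
cannot be both rich and nearly independent.

\begin{lemma}\label{ip}
For every $q$ and every $\varepsilon\in(0,1]$ there are an integer $b\ge1$ and
a constant $K$ with the following property. If $x,y$ are random vectors in
$\F_q^b$, not necessarily independent, and the inner product $x\cdot y$ never
takes some value $z$, then
\[
H(x,y)\le(1+\varepsilon)b+K\,I(x;y).
\]
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/4$ and $\gamma=\eta^2/(2q)$. Choose $b$ so that
$\eta b\ge2$ and $q^{-\eta b/2}\le\gamma$. We may assume that
$H(x)+H(y)>(1+4\eta)b$, since otherwise there is nothing to prove. The numbers
\[
a=H(x)-\eta b-1,\qquad a'=H(y)-\eta b-1
\]
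then satisfy $a+a'\ge(1+\eta)b$.

Let $f(v)=\Pr(x=v)$ if this probability is at most $q^{-a}$, and let $f(v)=0$
otherwise. Clearly $\sum_v f(v)^2\le q^{-a}$. The mass $\pi=\sum_v f(v)$ is at
least $\eta$. Indeed, if $a\le0$, then $\pi=1$. If $a>0$, fewer than $q^a$
values have been discarded, so $H(x)\le1+a+\pi b$. Define $g$ from $y$ and $a'$
in the same way.

For a nontrivial additive character $\chi$ of $\F_q$, the matrix
$(\chi(v\cdot w))_{v,w}$ is $q^{b/2}$ times a unitary matrix. Expanding the
condition $v\cdot w=z$ in characters gives
\[
\sum_{v\cdot w=z}f(v)g(w)\ge\frac{\eta^2}{q}-q^{(b-a-a')/2}\ge\gamma .
\]
So the support of $(x,y)$ has measure at most $1-\gamma$ under the product of
the two marginal distributions. By Jensen's inequality,
$I(x;y)\ge\gamma'$, where $\gamma'=-\log_q(1-\gamma)>0$. Since $H(x,y)\le2b$,
we can take $K=b/\gamma'$.
\end{proof}

Fix $\varepsilon,b,K$ as in the lemma. Consider any random CSR matrix of order
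$k+1$, written as
\[
\begin{pmatrix}M&c\\ r&d\end{pmatrix}
\]
with $M$ of order $k$. We claim that
\begin{equation}\label{hook}
H(r,c,d\mid M)\le(1+\varepsilon)k+K\,I(r;c\mid M)+K+2b+1 .
\end{equation}

To prove this, number the rows and columns of $M$, and the entries of $r$ and
$c$, in reverse order. All corner minors of $M$ are then nonzero, so
$M=\Lambda U$, where $\Lambda$ and $U$ are invertible lower and upper
triangular matrices determined by $M$. Put $x=rU^{-1}$ and $y=\Lambda^{-1}c$.
By the Schur complement formula, the connected minor of order $l+1$ that
contains $d$ is the corner minor of $M$ of order $l$ multiplied by
$d-\sum_{t\le l}x_ty_t$. Hence
\[
x_1y_1+\dots+x_ly_l\ne d,\qquad l=1,\dots,k.
\]

Cut $x$ and $y$ into consecutive pieces $x^s,y^s$ of length $b$, leaving
remainders of length less than $b$. Given $M$, $d$ and the earlier pieces, the
product $x^s\cdot y^s$ avoids a fixed value. Apply Lemma \ref{ip} to these
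conditional distributions, average, and sum over $s$:
\[
H(x,y\mid M,d)\le(1+\varepsilon)k+2b
+K\sum_s I(x^s;y^s\mid M,d,x^{<s},y^{<s}).
\]
By the chain rule, the last sum is at most
\[
I(x;y\mid M,d)=I(r;c\mid M,d)\le I(r;c\mid M)+1 .
\]
Since $H(d\mid M)\le1$, this proves \eqref{hook}.

We now prove \eqref{half}. We may assume that $h=h(q)>0$. Let $A$ be uniformly
distributed over the CSR matrices of order $n$. By \eqref{inf},
$H(A)\ge hn^2$. Let $M_k$ be the upper left block of $A$ of order $k$, and let
$r_k,c_k,d_k$ border it to $M_{k+1}$.

The rows $r_1,\dots,r_{k-1}$ are contained in $M_k$. So
$\sum_kH(r_k\mid M_k)$ is at most the entropy of the part of $A$ below the
diagonal. Apart from at most $2sn$ entries, that part is covered by at most
$n^2/(2s^2)$ connected blocks of order $s$. Its entropy is therefore at most
\[
\frac{n^2}{2s^2}\log_qN_q(s)+2sn .
\]
Letting first $n$ and then $s$ tend to infinity, we obtain
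$\sum_kH(r_k\mid M_k)\le(h/2+o(1))n^2$. The same bound holds for the columns
$c_k$. On the other hand, the chain rule gives
\[
\sum_kH(r_k,c_k\mid M_k)\ge H(A)-n\ge hn^2-n .
\]
Subtracting, we find $\sum_kI(r_k;c_k\mid M_k)=o(n^2)$. Summing \eqref{hook}
over $k=1,\dots,n-1$ now yields
\[
hn^2\le H(A)\le(1+\varepsilon)\frac{n^2}{2}+o(n^2).
\]
As $\varepsilon$ is arbitrary, $h\le1/2$.

\section{Evaluation in an Extension Field}

We construct matrices with $n^2/4$ free parameters on which every connected
minor depends at most linearly.

Let $A=(a_{ij})$ and $X=(x_{ij})$ be matrices of order $n$ over a field, and
let $\mu_0,\mu_1$ be elements of that field. Let $B$ be the matrix of order
$2n$ whose block in position $(i,j)$ is
\begin{equation}\label{B}
\begin{pmatrix}
a_{ij}&\mu_0a_{ij}+x_{ij}\\
a_{ij}&\mu_1a_{ij}+x_{ij}
\end{pmatrix}.
\end{equation}
A \emph{principal term} will mean, up to sign, a product of two connected
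minors of $A$. A \emph{remainder} will mean a sum of terms
$\pm x_{ij}\Delta\Delta'$, where $\Delta$ and $\Delta'$ are arbitrary minors of
$A$.

\begin{lemma}\label{dbl}
Every connected minor of $B$ has the form $(\mu_1-\mu_0)^\nu\Phi$ with
$\nu\ge0$. Here either $\Phi$ is a principal term, or
\begin{equation}\label{Phi}
\Phi=\mu_0m_0+\mu_1m_1+\ell,
\end{equation}
where $\ell$ is a remainder, one of $m_0,m_1$ is a principal term, and the
other is a principal term or zero.
\end{lemma}

\begin{proof}
Let $B_0$ be the matrix with blocks
$\left(\begin{smallmatrix}a_{ij}&x_{ij}\\0&a_{ij}\end{smallmatrix}\right)$,
and let $u_i,v_i$ be its $i$-th pair of rows. The $i$-th pair of rows of $B$ is
$u_i+\mu_0v_i$, $u_i+\mu_1v_i$.

A connected minor of $B$ contains some number $\nu$ of complete pairs of rows.
It may also contain a single row $u+\mu_1v$ at the top and a single row
$u+\mu_0v$ at the bottom. Replace each complete pair by $u_i,v_i$, extracting
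the factor $(\mu_1-\mu_0)^\nu$, and expand linearly in the single rows. After
sorting rows and columns, each resulting minor of $B_0$ is
\[
\pm\det\begin{pmatrix}A_{R_1,C_1}&X_{R_1,C_2}\\0&A_{R_2,C_2}\end{pmatrix}.
\]
Here $R_1,R_2$ index the rows $u_i,v_i$ that occur, and $C_1,C_2$ index the
first and second columns of the blocks. All four sets are intervals, and
$|C_1|$ and $|C_2|$ differ by at most one.

This determinant is zero if $|R_1|<|C_1|$, and it is a principal term if
$|R_1|=|C_1|$. If $|R_1|=|C_1|+1$, it is a remainder, as one sees by Laplace
expansion along the columns $C_1$, followed by expansion along the remaining
row of $X$. There are three cases.

With no single row, $|R_1|=|C_1|=\nu$, and $\Phi$ is a principal term.

With one single row, $|C_1|$ is $\nu+1$ or $\nu$. If it is $\nu+1$, choosing
$u$ gives a principal term and choosing $v$ gives zero. If it is $\nu$,
choosing $u$ gives a remainder and choosing $v$ gives a principal term times
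$\mu_0$ or $\mu_1$.

With two single rows, $|C_1|=\nu+1$. The choice $(u,u)$ gives a remainder and
$(v,v)$ gives zero. The two mixed choices give principal terms multiplied by
$\mu_0$ and by $\mu_1$.
\end{proof}

The initial matrix is supplied by the next lemma, which is proved in the
Appendix.

\begin{lemma}\label{seed}
For every odd prime $p$ and every $n$ there is a matrix $A(\theta)$ of order
$n$ over $\F_p[\theta]$ such that all its minors have degree at most one and
all its connected minors are nonzero polynomials.
\end{lemma}

We now prove \eqref{ext}.

\smallskip\noindent
\emph{Even $e\ge6$.}
Substitute for $\theta$ an element of $\F_{p^2}\setminus\F_p$. This makes $A$ a
CSR matrix over $\F_{p^2}$. Write $\F_q$ as a direct sum of vector spaces over
$\F_{p^2}$,
\[
\F_q=\F_{p^2}\mu_0\oplus\F_{p^2}\mu_1\oplus W,
\]
and take arbitrary $x_{ij}\in W$. Principal terms are nonzero elements of
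$\F_{p^2}$, and remainders lie in $W$. So \eqref{Phi} never vanishes, and $B$
is CSR. Each $x_{ij}$ has $p^{e-4}=q^{4c_e}$ possible values.

\smallskip\noindent
\emph{Odd $e\ge7$.}
Work first over $\F_p(\theta)$. Choose distinct monic irreducible quadratics
$f,g\in\F_p[\theta]$; there are $(p^2-p)/2\ge3$ to choose from. Put
$\mu_0=1/f$ and $\mu_1=1/g$, and take for the $x_{ij}$ arbitrary polynomials of
degree at most $e-7$.

A principal term is a product of two nonzero polynomials of degree at most one,
so it is divisible by neither $f$ nor $g$. A remainder has degree at most
$e-5$. In case \eqref{Phi},
\[
fg\,\Phi=g\,m_0+f\,m_1+fg\,\ell
\]
is therefore a polynomial of degree less than $e$. It is not divisible by $f$
if $m_0\ne0$, and not divisible by $g$ if $m_1\ne0$. Hence it is nonzero.

Now substitute for $\theta$ an element of $\F_q$ of degree $e$ over $\F_p$.
Nonzero polynomials of degree less than $e$ remain nonzero. This applies to
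$f$, $g$, $f-g$, the principal terms and $fg\,\Phi$, so $B$ is CSR. Each
$x_{ij}$ has $p^{e-6}=q^{4c_e}$ possible values.

\smallskip
In both cases, the upper left submatrix of $B$ of order $n_0\le2n$ is CSR and
determines all $x_{ij}$ with $i,j\le\lfloor n_0/2\rfloor$. This proves
\eqref{ext}.

\section{Evaluation of Preliminary Transformations}

The bounds on the exponent $h(q)$ are collected in the table. For the
algorithms that divide only by corner minors, the exponent is $1$ over every
finite field.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
order of the field & lower bound & upper bound\\
\hline
$q$ prime & $0$ & $0$\\
\hline
$q=p^e$, $p$ odd, $e\ge6$ even & $1/4-1/e$ & $1/2$\\
\hline
$q=p^e$, $p$ odd, $e\ge7$ odd & $1/4-3/(2e)$ & $1/2$\\
\hline
other $q$ & $0$ & $1/2$\\
\hline
\end{tabular}
\end{center}

Dodgson [2] proposed to remove interior zeros by interchanging rows or columns,
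or by adding multiples of some rows to others. We allow all elementary
operations: interchanges, multiplications by nonzero constants, and additions
of multiples, on both rows and columns. Together with the identity, there are
at most $4q(n+1)^2$ of them, and each is invertible. So the number of systems
that can be made admissible by at most $t$ operations is at most
\[
D_q(n)\bigl(4q(n+1)^2\bigr)^t
\le q^{(h(q)+o(1))n^2+(2+o(1))\,t\log_qn}.
\]
For $t\le(1-h(q)-\varepsilon)n^2/(2\log_qn)$ this is at most
$q^{(1-\varepsilon+o(1))n^2}$, out of $q^{n^2+n}$ systems. Statement 4 of the
Introduction follows.

In particular, permutations of rows and columns almost never suffice, since
they require at most $2n$ operations. Almost all systems need at least
$(1/4-o(1))n^2/\log_qn$ operations, and over a prime field at least
$(1/2-o(1))n^2/\log_qn$, if they can be made admissible at all. By a theorem of
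Andr\'en, Hellstr\"om and Markstr\"om [12], $O(n^2/\log_qn)$ row operations
reduce any invertible matrix over $\F_q$ to the identity. Preparing a typical
system for condensation thus takes, up to a constant factor, at least as many
elementary operations as solving it.

\section*{Conclusion}

Over a fixed finite field, the logarithm of the number of systems admissible
for Dodgson's algorithm is asymptotically at most half the logarithm of the
number of all systems. Over a prime field the proportion is zero. Over an
extension of degree at least six in odd characteristic it is positive, and our
lower bound tends to $1/4$ with the degree.

We have not determined any positive value of $h(q)$. Nor have we decided
whether $h(q)>0$ for the non-prime fields of characteristic two, or for the
extensions of degree $2,\dots,5$ in odd characteristic. For prime fields
\eqref{prime} is only an upper bound, and we do not know whether any prime
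field has CSR matrices of every order. All our asymptotic statements concern
$n$ large compared with $q$; the case of a modulus much larger than $n$ is the
subject of [4].

\section*{Appendix: Foundation of the Initial Matrix}

We prove Lemma \ref{seed}. Doubling a sequence with the help of a quadratic
non-residue is the method of Lai and Sprang [8]. For $\xi=-1$, the recursion
below is, up to signs and a shift, the one satisfied by Lunnon's Pagoda
sequence [6]. We need a more precise conclusion than the bound stated in [8],
and so we give the proof.

Fix a non-square $\xi\in\F_p$. A \emph{window} of a finite sequence $s$,
starting at $a$, is a Hankel matrix $(s_{a+i+j})_{i,j\ge0}$ all of whose
entries belong to the sequence. Call $s=(s_0,\dots,s_{l-1})$ \emph{good} if
every window with $k+1$ rows and $k$ columns has rank $k$. For a good sequence
define $r_0,\dots,r_l$ by
\[
r_0=0,\qquad r_{i+1}=\xi r_i+s_i .
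\]

\smallskip\noindent
\emph{First step: each determinant
\[
P_{a,k}(\theta)=\det\bigl(r_{a+i+j}+\theta\xi^{a+i+j}\bigr)_{0\le i,j<k},
\qquad a\ge0,\quad a+2k-2\le l,
\]
is a nonzero polynomial of degree at most one.}

The degree bound holds because $\theta$ multiplies a matrix of rank one. For
$k=1$ the polynomial is plainly nonzero, so let $k\ge2$. Working upwards,
subtract from each row except the first $\xi$ times the preceding row. The last
$k-1$ rows become the window of $s$ with $k-1$ rows and $k$ columns that starts
at $a$. It has rank $k-1$, because $s$ is good. Let $(g_0,\dots,g_{k-1})$ span
its kernel, and put $g(t)=\sum_jg_jt^j$. Expansion along the first row shows
that $P_{a,k}$ is a nonzero constant multiple of
\[
\sum_jg_jr_{a+j}+\theta\,\xi^ag(\xi).
\]

Suppose that both coefficients vanish. Then $g(t)=(t-\xi)\tilde g(t)$, where
$\tilde g\ne0$ has degree at most $k-2$. Put
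$w_i=\sum_j\tilde g_js_{a+i+j}$ for $0\le i<k$. We have
\[
w_0=\sum_jg_jr_{a+j}=0,\qquad
w_{i+1}-\xi w_i=\sum_jg_js_{a+i+j}=0\quad(0\le i\le k-2).
\]
So $\tilde g$ lies in the kernel of a window of $s$ with $k$ rows and $k-1$
columns. This contradicts the goodness of $s$.

\smallskip\noindent
\emph{Second step: the sequence $s'=(s'_0,\dots,s'_{2l+2})$ defined by
$s'_{2i}=\xi^i$ and $s'_{2i+1}=r_i$ is good.}

Consider a square window of $s'$ of even order $2k$ with even starting index
$2a$. Its $2\times2$ block in position $(i,j)$ is
\[
\begin{pmatrix}\xi^{\nu}&r_\nu\\ r_\nu&\xi^{\nu+1}\end{pmatrix},
\qquad \nu=a+i+j .
\]
Interchange the two rows of each pair. The block becomes
\[
r_\nu\begin{pmatrix}1&0\\0&1\end{pmatrix}+\xi^\nu J,
\qquad J=\begin{pmatrix}0&\xi\\1&0\end{pmatrix}.
\]
Diagonalizing $J$ over $\F_{p^2}$, we find that the window has determinant
$\pm P_{a,k}(\sqrt\xi)\,P_{a,k}(-\sqrt\xi)$. This is nonzero by the first step,
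since $\sqrt\xi\notin\F_p$.

Now take a window of $s'$ with $k+1$ rows and $k$ columns, starting at $a$. If
$k$ is even, it contains square windows of order $k$ starting at $a$ and at
$a+1$, and one of these is nonsingular. If $k$ is odd, it consists of $k$
columns of the square window of order $k+1$ that starts at whichever of $a-1$
and $a$ is even. That window lies within $s'$, because the first and last
indices of $s'$ are even, and it is nonsingular. In both cases the rank is $k$.

\smallskip
Starting from the empty sequence, the second step gives good sequences of
lengths $3,9,21,\dots$ Take one with $l\ge2n-2$, and put
\[
A(\theta)=\bigl(r_{i+j}+\theta\xi^{i+j}\bigr)_{0\le i,j<n}.
\]
All minors of this matrix have degree at most one, since $\theta$ multiplies a
matrix of rank one. Its connected minors are nonzero by the first step. This
proves Lemma \ref{seed}.

\bigskip
\centerline{REFERENCES}
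\bigskip

\noindent 1. Malaschonok G.I., Algorithms for the solution of systems of linear
equations in commutative rings, in \emph{Effective Methods in Algebraic
Geometry}, Progress in Mathematics 94, Birkh\"auser (1991), 289--298;
arXiv:1711.11471.

\noindent 2. Dodgson C.L., Condensation of determinants, being a new and brief
method for computing their arithmetical values, Proc. Roy. Soc. London (1866),
V.15, 150--155.

\noindent 3. Bareiss E.H., Sylvester's identity and multistep
integer-preserving Gaussian elimination, Math. Comp. (1968), V.22, 565--578.

\noindent 4. Appuswamy R., Bazzani M., Congero S., Connelly J., Ekaireb M.,
Zeger K., Probability of super-regular matrices and MDS codes over finite
fields (2026), arXiv:2603.20983.

\noindent 5. Sanna C., Counting contiguous superregular $4\times4$ matrices
(2026), arXiv:2606.14296.

\noindent 6. Lunnon F., The Pagoda sequence: a ramble through linear
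complexity, number walls, D0L sequences, finite state automata, and aperiodic
tilings (2009), arXiv:0906.3286.

\noindent 7. Adiceam F., Nesharim E., Lunnon F., On the $t$-adic Littlewood
conjecture, Duke Math. J. (2021), V.170, 2371--2419.

\noindent 8. Lai L., Sprang J., On the $P(t)$-adic Littlewood conjecture in odd
characteristics (2026), arXiv:2606.00633.

\noindent 9. Rudolph D.J., $\times2$ and $\times3$ invariant measures and
entropy, Ergodic Theory Dynam. Systems (1990), V.10, 395--406.

\noindent 10. Host B., Maass A., Mart\'\i nez S., Uniform Bernoulli measure in
dynamics of permutative cellular automata with algebraic local rules, Discrete
Contin. Dyn. Syst. (2003), V.9, 1423--1446.

\noindent 11. Chor B., Goldreich O., Unbiased bits from sources of weak
randomness and probabilistic communication complexity, SIAM J. Comput. (1988),
V.17, 230--261.

\noindent 12. Andr\'en D., Hellstr\"om L., Markstr\"om K., On the complexity of
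matrix reduction over finite fields, Adv. in Appl. Math. (2007), V.39,
428--452.

\end{document}
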